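# Newton methods for singular conic inequalities: Superlinear convergence and its optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conic inequality $F(x)\ge_C0$ at solutions where Robinson's condition fails and the extended Smale γ-invariant is infinite. The closed convex cone $C$ is accessed only by minimizing convex quadratic functions subject to affine conic inequalities. Suppose that $C$ has interior points, that $F''$ is Lipschitz, and that one Fritz John multiplier has a positive definite Hessian. We give a locally convergent method whose error after $k$ such steps is eventually at most $2^{-ck^2/n^2}$ in $n$ variables, and $k^{-ck}$ in Hilbert spaces, where $c$ is an absolute constant. Both rates are optimal among deterministic methods of this kind, up to the value of $c$. In particular, no such method is always quadratically convergent, even for a fixed quadratic map in two variables. Without the second-order assumption, even superlinear convergence cannot be guaranteed.

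*Keywords:* The extended Newton method; Conic inequality; Singular solution; Superlinear convergence; Lower complexity bound

## 1. Introduction

This paper asks how fast a Newton-type method can solve

$$F(x)\ge_C0,\quad\text{that is,}\quad F(x)\in C, \tag{1.1}$$

near a singular solution. Here $X$ is a real Hilbert space, $Y$ is a real Banach space, $C\subsetneq Y$ is a closed convex cone, and $F:\Omega\subseteq X\to Y$ is a $C^2$ map on an open set.

The extended Newton method of Robinson [16] moves from $x$ to $x+d$, where $d$ solves

$$\min\{\|d\|^2:\ F(x)+F'(x)d\in C\}. \tag{1.2}$$

Its quadratic convergence has been proved under various regularity conditions [1,5,11,16]. Li and Ng [12] carried Smale's α-theory [18] over to this method. For analytic $F$, let $T_xd:=F'(x)d-C$ and

$$\xi:=\|T_{x_0}^{-1}(-F(x_0))\|,\qquad \gamma(x_0):=\sup_{j\ge2}\Big\|\frac{T_{x_0}^{-1}F^{(j)}(x_0)}{j!}\Big\|^{\frac1{j-1}}.$$

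They showed that the error after $k$ steps is $O(2^{-2^k})$ if $\xi\gamma(x_0)\le(13-3\sqrt{17})/4$, even when $T_{x_0}$ is not surjective. The cone in their theorem is arbitrary, and the method uses it only through the subproblem (1.2).

This theory does not reach solutions at which $\gamma=+\infty$. For $F(x)=-x^2$ and $C=\mathbb R_+$, for instance, each step merely halves $x$. It is natural to ask whether better subproblems can restore fast convergence while keeping the cone arbitrary. We allow the following ones, where $C^*:=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\text{ for all }y\in C\}$.

**Definition 1.1.** A *conic step* minimizes a convex quadratic function $\Phi(\zeta)$ subject to one affine conic inequality, $b+A\zeta\in C$ or $b+A\zeta\in C^*$. The variable $\zeta$ ranges over a Hilbert space, which is finite-dimensional if $X$ and $Y$ are. The *outcome* is the minimizer of least norm, or the report that there is no minimizer. A *method* is a deterministic rule which knows $F$ and which, from the outcomes of its first $k$ conic steps, chooses a point $x_k$ and the data of its next step.

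The step (1.2), convex sequential quadratic programming (SQP) steps and projections onto $C$ in a Hilbert space are conic steps. In finite dimensions, a Lagrange multiplier of a step, if one exists, costs one further step. Computations not involving $C$ are not counted.

Fix a known point $e\in\operatorname{int}C$ (see Remark 1.1 for cones without interior). Set

$$\Lambda:=\{\lambda\in C^*:\langle\lambda,e\rangle=1\},\qquad f_\lambda:=-\langle\lambda,F(\cdot)\rangle,\qquad \varphi:=\max_{\lambda\in\Lambda}f_\lambda .$$

Then $x$ solves (1.1) if and only if $\varphi(x)\le0$. We consider a point $x^*$ for which some $\lambda^*\in\Lambda$ satisfies

$$f_{\lambda^*}(x^*)=\varphi(x^*),\qquad \nabla f_{\lambda^*}(x^*)=0,\qquad \nabla^2f_{\lambda^*}(x^*)\succeq I. \tag{1.3}$$

Suppose that $x^*$ is a singular solution, in the sense that $F(x^*)+F'(x^*)X$ misses $\operatorname{int}C$. Then the separation theorem provides a Fritz John multiplier $\lambda^*$ with the first two properties, so only the third is an assumption. It forces $\gamma(x^*)=+\infty$, because $\lambda^*$ is nonpositive on the range of $T_{x^*}$ and positive at $F''(x^*)(d,-d)$ for $d\neq0$.

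We also assume that $\mathbf B(x^*,1)\subseteq\Omega$ and that, for a known $\kappa\ge1$,

$$\|\nabla^2f_\lambda(x)\|\le\kappa,\qquad\|\nabla^2f_\lambda(x)-\nabla^2f_\lambda(x')\|\le\kappa\|x-x'\| \tag{1.4}$$

for all $\lambda\in\Lambda$ and $x,x'\in\mathbf B(x^*,1)$. The operator $I$ in (1.3) and the radius $1$ are normalizations, obtained by rescaling $e$ and $x$. When $Y$ is a Hilbert space, we may require in addition that

$$\|\lambda\|\le\kappa,\qquad\|F''(x)\|\le\kappa\qquad\text{for all }\lambda\in\Lambda,\ x\in\mathbf B(x^*,1). \tag{1.5}$$

Our first theorem concerns Algorithm $\mathbf S(x_0)$, which is defined in section 3. It requires no initial estimate of $\lambda^*$.

**Theorem 1.1.** *There are absolute constants $c,c'>0$ with the following property. Suppose that (1.3) and (1.4) hold and that $\|x_0-x^*\|\le(16K)^{-16}$, where $K:=\kappa\sqrt n$ in (i) and $K:=\kappa^2$ in (ii) and (iii). Then Algorithm $\mathbf S(x_0)$ is implementable, and its point $x_k$ after $k$ conic steps satisfies the following estimates.*

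(i) *If $X=\mathbb R^n$, then $\|x_k-x^*\|\le2^{-ck^2/n^2}$ for $k\ge c'n^2\log(2K)$.*

(ii) *If $Y=\mathbb R^m$ and (1.5) holds, then $\|x_k-x^*\|\le2^{-ck^2/m}$ for $k\ge c'm\log(2K)$.*

(iii) *If $Y$ is a Hilbert space and (1.5) holds, then $\|x_k-x^*\|\le k^{-ck}$ for $k\ge(2K)^{c'}$.*

These rates lie strictly between linear and quadratic convergence. The next theorem shows that they cannot be improved.

**Theorem 1.2.** *There is an absolute constant $c''$ with the following property. Let $n\ge2$, $0<\delta\le1$, $e:=(0,\dots,0,1)$ and*

$$F(x):=\big(1,\ x,\ -(x_ix_j)_{i<j},\ -\|x\|^2\big)\quad\text{for }x\in\mathbb R^n. \tag{1.6}$$

*For every method there is a closed convex cone $C$ with $e\in\operatorname{int}C$ such that (1.1) has a unique solution $x^*$, $\|x^*\|\le\delta$, conditions (1.3)–(1.5) hold with $\kappa=3$, $\nabla^2f_\lambda\succeq I$ for all $\lambda\in\Lambda$, and*

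$$\|x_k-x^*\|\ge\delta\,2^{-c''\left(k^2/n^2+(k+1)\log n\right)}\quad\text{for each }k=0,1,\dots. \tag{1.7}$$

Here $\dim Y$ is of order $n^2$, so (1.7) matches (i) and (ii) once $k\ge n^2\log n$. Taking $n=\lceil\sqrt k\rceil$ shows that (iii) is the best bound independent of the dimensions, up to the value of $c$. Moreover, one cone serves for all $k$. Quadratic convergence is therefore impossible even with constants that depend on the problem.

The second-order assumption in (1.3) cannot be replaced by one of fourth order.

**Theorem 1.3.** *Let $F(x):=(1,x,x^2,x^3,-x^4)$ for $x\in\mathbb R$, let $e:=(0,0,0,0,1)$, and let $0<\delta\le1$. For every method there is a closed convex cone $C$ with $e\in\operatorname{int}C$ such that (1.1) has a unique solution $x^*$, $|x^*|\le\delta$, $f_{\lambda^*}(x)=(x-x^*)^4$ for some $\lambda^*\in\Lambda$, and*

$$|x_k-x^*|\ge\delta\,2^{-c''(k+1)}\quad\text{for each }k=0,1,\dots,$$

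*where $c''$ is an absolute constant.*

For strongly concave inequalities, Theorem 1.1 has a global form.

**Corollary 1.1.** *Let $\Omega=X=\mathbb R^n$. Suppose that (1.4) and $\nabla^2f_\lambda\succeq I$ hold on $X$ for all $\lambda\in\Lambda$. Let $x^*$ minimize $\varphi$, let a bound $R\ge\max\{2,\|x_0-x^*\|\}$ be given, and let $0<\varepsilon\le1/2$. Then*

$$O\Big(n\sqrt{\log(1/\varepsilon)}+(n^2+\kappa)\log(n\kappa R)\Big)$$

*conic steps produce a point within $\varepsilon$ of $x^*$. If $|\varphi(x^*)|\ge\varepsilon$, they also produce an exact solution of (1.1) or establish that there is none.*

**Remark 1.1.** For a cone without interior, apply Theorem 1.1 to $\tilde C:=\{(t,y):t\ge\mathrm d(y,C)\}$, $\tilde e:=(1,0)$ and $\tilde F:=(0,F)$. The solutions are unchanged, and the steps become Gauss–Newton subproblems for $\varphi=\mathrm d(F(\cdot),C)$. With $\tilde F:=(-f,F)$ and $f$ suitably scaled, the theorem also covers Karush–Kuhn–Tucker points of $\min\{f(x):F(x)\in C\}$ at which one multiplier gives a coercive Hessian of the Lagrangian. No constraint qualification is needed.

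The earlier ways of restoring fast convergence that we know of use either the structure of the cone or an error bound. For equations there is deflation [6,10]. For polyhedral cones, the stabilized SQP method of Wright [20] converges quadratically near a primal–dual solution under second-order sufficiency alone [4], with constants depending on the particular constraints. For more general convex constraints, superlinear rates are known under growth or error bound conditions [2,9]. The higher-order methods of [3] keep the nonlinear terms of $F$ inside the subproblem, which is then no longer a conic step. Theorems 1.2 and 1.3 concern Definition 1.1 only, and do not restrict algorithms that use an explicit description of $C$.

Our subproblem is a variant of Wright's. The new point is that seven such steps either reduce the error sharply or separate the stabilization center from the multiplier with a margin. Extracting a separating hyperplane from an inexact proximal step is an idea of Solodov and Svaiter [19]. We update the center by the center of gravity method (see [14]) or by the relaxation method [13]. Rates of similar shape occur for quasi-Newton methods at regular minimizers [8,17], where the Hessian is what must be learned. The lower bounds follow the resisting oracle scheme of [14], with Ptolemy's inequality as the obstruction. We have not tried to optimize any constants.

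Section 2 collects preliminary facts. Theorem 1.1 and Corollary 1.1 are proved in section 3, and Theorems 1.2 and 1.3 in section 4.

## 2. Preliminaries

Since $e\in\operatorname{int}C$, the set $\Lambda$ is weak\* compact, and

$$h(y):=\min\{t:y+te\in C\}=\max_{\lambda\in\Lambda}\,-\langle\lambda,y\rangle$$

is continuous and sublinear, with $\varphi=h\circ F$. We write $\varphi^*:=\varphi(x^*)$ and $l_\lambda(x;d):=f_\lambda(x)+\langle\nabla f_\lambda(x),d\rangle$.

The first lemma lets us treat the three cases of Theorem 1.1 together.

**Lemma 2.1.** *In each case of Theorem 1.1 there are a Hilbert space $Z$, operators $B_x\in\mathcal L(Z,Y)$, and linear maps $P_x$ from $Z$ to the self-adjoint operators on $X$, such that*

$$\|P_x\|\le K,\quad P_xB_x^*\lambda=\nabla^2f_\lambda(x),\quad\|B_x^*\lambda\|\le1,\quad\|B_x^*\lambda-B_{x'}^*\lambda\|\le\|x-x'\| \tag{2.1}$$

*for all $\lambda\in\Lambda$ and $x,x'\in\mathbf B(x^*,1)$. The dimension $q$ of $Z$ is $n(n+1)/2$ in case (i) and $m$ in case (ii).*

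**Proof.** In case (i), let $Z$ be the space of symmetric matrices with the Frobenius norm, and put

$$B_xS:=-K^{-1}\sum_{i,j}S_{ij}\,\partial_i\partial_jF(x),\qquad P_xS:=KS.$$

Then $B_x^*\lambda=K^{-1}\nabla^2f_\lambda(x)$, and (2.1) follows from (1.4). In the other cases, take $Z:=Y$, $B_x:=\kappa^{-1}I$ and $P_xw:=-\kappa\langle w,F''(x)\rangle$, and use (1.5). □

Given $B\in\mathcal L(Z,Y)$, a self-adjoint operator $H\succeq\frac12I$, a center $w\in Z$ and $\sigma>0$, the *stabilized step at $x$* is the conic step

$$\min_{t,d,g}\Big\{t+\tfrac12\langle Hd,d\rangle+\tfrac\sigma2\|g+w\|^2:\ F(x)+F'(x)d+\sigma Bg+te\in C\Big\}. \tag{2.2}$$

**Lemma 2.2.** *Problem (2.2) has a unique solution $(t,d,g)$, and there is $\lambda\in\Lambda$ such that*

$$\nabla f_\lambda(x)=-Hd,\qquad B^*\lambda=w+g, \tag{2.3}$$

$$l_\nu(x;d)-l_\lambda(x;d)\le\sigma\langle B^*\nu-w-g,\ g\rangle\quad\text{for each }\nu\in\Lambda. \tag{2.4}$$

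**Proof.** Substituting $t=h(F(x)+F'(x)d+\sigma Bg)$ leaves a continuous, strongly convex function of $(d,g)$, which has a unique minimizer. By the subdifferential chain rule, (2.3) holds for some $\lambda$ that maximizes $l_\nu(x;d)-\sigma\langle B^*\nu,g\rangle$ over $\nu\in\Lambda$. This maximality is (2.4). □

We use two classical facts. Grünbaum's theorem [7] states that a half-space whose boundary passes through the centroid of a convex body in $\mathbb R^q$ contains at most the fraction $1-\exp(-1)$ of its volume. Ptolemy's inequality states that the mutual distances $d_{ij}$ of any four points in a Euclidean space satisfy $d_{13}d_{24}\le d_{12}d_{34}+d_{14}d_{23}$.

Now let $Y$ be Euclidean. For $b\in Y$ and a symmetric positive definite $M$, consider the complementarity problem

$$y=b+M\lambda,\qquad y\in C,\qquad\lambda\in C^*,\qquad\langle\lambda,y\rangle=0. \tag{2.5}$$

It has exactly one solution, since it is the optimality condition for minimizing $\frac12\langle M\lambda,\lambda\rangle+\langle b,\lambda\rangle$ over $C^*$.

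**Lemma 2.3.** *Let $\{\mathcal C_\alpha\}$ be finitely many families of closed convex cones in $Y$. Suppose that for each $(b,M)$ there is $\alpha$ such that (2.5) has the same solution for all $C\in\mathcal C_\alpha$. Then for each finite-dimensional conic step there is $\alpha$ such that the outcome is the same for all $C\in\mathcal C_\alpha$.*

**Proof.** Consider a step with constraint $b+A\zeta\in C$. For $i,j\in\mathbb N$, let $\zeta_{ij}$ minimize

$$\Phi(\zeta)+\tfrac1{2i}\|\zeta\|^2+\tfrac j2\,\mathrm d(b+A\zeta,C)^2 .$$

Let $y$ be the projection of $b+A\zeta_{ij}$ onto $C$, and put $\lambda:=j(y-b-A\zeta_{ij})$ and $N:=\nabla^2\Phi+I/i$. Then $\zeta_{ij}=N^{-1}(A^*\lambda-\nabla\Phi(0))$. Hence $(y,\lambda)$ solves a problem (2.5) with $M=AN^{-1}A^*+I/j$ and with data independent of $C$. This solution determines $\zeta_{ij}$ and the minimal value, so both are constant on some family $\mathcal C_{\alpha(i,j)}$.

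Let $j\to\infty$. If the step is infeasible, the minimal value tends to $+\infty$. Otherwise $\zeta_{ij}$ tends to the feasible minimizer $\zeta_i$ of $\Phi+\frac1{2i}\|\cdot\|^2$. As $i\to\infty$, the points $\zeta_i$ tend to the least-norm minimizer of the step if there is one, and $\|\zeta_i\|\to\infty$ otherwise. Thus the outcome can be read off from any subsequences in $j$ and $i$. It remains to choose $\alpha$ such that, for infinitely many $i$, we have $\alpha(i,j)=\alpha$ for infinitely many $j$.

A step over $C^*$ is treated in the same way, because exchanging $y$ and $\lambda$ turns (2.5) for $C^*$ into (2.5) for $C$ with matrix $M^{-1}$. □

## 3. Proof of Theorem 1.1

Put $\theta_0:=(16K)^{-2}$ and $w^*:=B_{x^*}^*\lambda^*$. Note that $K\ge\kappa$ and $\|w^*\|\le1$. The following procedure uses at most seven conic steps. It returns either a point of $X$ or a direction in $Z$.

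**Procedure $\mathbf R(\bar x,w,\theta,\delta)$.** Set $B:=B_{\bar x}$, $H:=P_{\bar x}w$ and $\sigma:=\delta^2/\theta^4$. These stay fixed throughout the procedure.

(a) If $\langle Hu,u\rangle<\frac12$ for some unit vector $u$, return the direction $g$ defined by $\langle g,z\rangle=\langle(P_{\bar x}z)u,u\rangle$ for $z\in Z$.

(b) Otherwise compute the stabilized step $(d_1,g_1)$ at $x^{(1)}:=\bar x$. If $\|d_1\|^2+\sigma\|g_1\|^2\ge64K^2\delta^2$, return the direction $g_1$.

(c) Otherwise compute the stabilized steps $(d_i,g_i)$ at $x^{(i)}:=x^{(i-1)}+d_{i-1}$ for $i=2,\dots,7$. If $\|g_7\|\ge\theta^7$, return the direction $g_7$. If not, return the point $x^+:=x^{(7)}+d_7$.

**Proposition 3.1.** *Let $0<\theta\le\theta_0$, $0<\delta\le\theta^8$, $\|\bar x-x^*\|\le\delta$ and $\|w\|\le2$. Then Procedure $\mathbf R(\bar x,w,\theta,\delta)$ returns either a point $x^+$ with $\|x^+-x^*\|\le\theta\delta$, or a direction $g\ne0$ with*

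$$\langle g,w^*-w\rangle\ge\theta^8\|g\|. \tag{3.1}$$

**Proof.** Let $\bar w:=B^*\lambda^*$. By (2.1), $\|\bar w-w^*\|\le\delta\le\theta^8$. So (3.1) will follow from

$$\langle g,\bar w-w\rangle\ge\tfrac12\theta^7\|g\|. \tag{3.2}$$

Let $\Delta:=16K\delta$ and $D:=\overline{\mathbf B(\bar x,\Delta)}$. Then $x^*\in D\subseteq\mathbf B(x^*,1)$. By (1.3), (1.4) and (2.1),

$$\nabla^2f_{\lambda^*}(x)\succeq\tfrac34I,\qquad\|\nabla^2f_\nu(x)-P_{\bar x}B^*\nu\|\le K\Delta\qquad\text{for }x\in D,\ \nu\in\Lambda. \tag{3.3}$$

If the procedure stops in (a), then $\langle g,\bar w-w\rangle\ge\frac34-\frac12$ and $\|g\|\le K$, which gives (3.2). From now on, $\frac12I\preceq H\preceq2KI$.

Consider a stabilized step $(d,g)$ at $x\in D$, with multiplier $\lambda$. By (2.3),

$$l_\lambda(x;d)=l_\lambda(x;x^*-x)-\langle Hd,\ x+d-x^*\rangle .$$

Hence (2.4) with $\nu=\lambda^*$ gives

$$\sigma\langle g,\bar w-w\rangle\ge\sigma\|g\|^2+l_{\lambda^*}(x;d)-l_\lambda(x;x^*-x)+\langle Hd,\ x+d-x^*\rangle. \tag{3.4}$$

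*The first step.* For $x=\bar x$ we have

$$l_{\lambda^*}(x;d)\ge\varphi^*-K\delta\|d\|,\qquad l_\lambda(x;x^*-x)\le f_\lambda(x^*)+\tfrac K2\delta^2\le\varphi^*+\tfrac K2\delta^2 .$$

Therefore (3.4) yields

$$\begin{aligned}\sigma\langle g_1,\bar w-w\rangle&\ge\sigma\|g_1\|^2+\tfrac12\|d_1\|^2-3K\delta\|d_1\|-\tfrac K2\delta^2\\&\ge\sigma\|g_1\|^2+\tfrac14\|d_1\|^2-10K^2\delta^2 .\end{aligned}$$

If the procedure stops in (b), it follows that

$$\langle g_1,\bar w-w\rangle\ge\tfrac34\|g_1\|^2+6\theta^4\ge4\theta^2\|g_1\| .$$

Thus $g_1\ne0$ and (3.2) holds. Otherwise $\|d_1\|\le8K\delta$ and $\|g_1\|\le8K\theta^2$.

*Contraction.* We claim that, in case (c),

$$\|d_{i+1}\|^2+\sigma\|g_{i+1}-g_i\|^2\le\theta^2\|d_i\|^2\quad\text{for }i=1,\dots,6. \tag{3.5}$$

Assume this for all indices smaller than $i$, where $i\le7$. Summing geometric series, we obtain

$$\|d_i\|\le8K\delta\theta^{i-1},\qquad\|g_i\|\le16K\theta^2,\qquad x^{(i)},\ x^{(i)}+d_i\in D .$$

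Write $(x,d,g,\lambda)$ for the data of step $i$. By (2.3) and (3.3),

$$\|\nabla^2f_\lambda(\cdot)-H\|\le K(\|g\|+\Delta)\le\chi:=17K^2\theta^2\quad\text{on }D. \tag{3.6}$$

For $i\le6$, write $(x',d',g',\lambda')$ for the data of step $i+1$. Since $\nabla f_\lambda(x)+Hd=0$, (3.6) gives $\|\nabla f_\lambda(x')\|\le\chi\|d\|$. Put $E_\nu:=f_\nu(x')-l_\nu(x;d)$. By Taylor's formula and (3.3),

$$E_{\lambda'}-E_\lambda\le\big(\tfrac K2\|g'-g\|+K\Delta\big)\|d\|^2 .$$

Add (2.4) at $x$ with $\nu=\lambda'$ to (2.4) at $x'$ with $\nu=\lambda$. The result is

$$\sigma\|g'-g\|^2\le E_{\lambda'}-E_\lambda+\langle\nabla f_{\lambda'}(x')-\nabla f_\lambda(x'),\ d'\rangle .$$

As $\nabla f_{\lambda'}(x')=-Hd'$, we conclude that

$$\tfrac12\|d'\|^2+\sigma\|g'-g\|^2\le\big(\tfrac K2\|g'-g\|+K\Delta\big)\|d\|^2+\chi\|d\|\,\|d'\| .$$

Young's inequality now gives

$$\tfrac14\big(\|d'\|^2+\sigma\|g'-g\|^2\big)\le\Big(\frac{K^2\|d\|^2}{12\sigma}+K\Delta+\chi^2\Big)\|d\|^2\le296K^4\theta^4\|d\|^2 .$$

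Since $K^4\theta^2\le2^{-16}$, this proves (3.5).

*The last step.* Let $(x,d,g,\lambda)$ be the data of step 7. By (3.6), $f_\lambda$ is convex on $D$, so $l_\lambda(x;x^*-x)\le\varphi^*$. By (1.4) and (3.3),

$$l_{\lambda^*}(x;d)\ge f_{\lambda^*}(x^+)-\tfrac K2\|d\|^2\ge\varphi^*+\tfrac14\|x^+-x^*\|^2-\tfrac K2\|d\|^2 .$$

We also have $\langle Hd,x^+-x^*\rangle\ge-\frac18\|x^+-x^*\|^2-8K^2\|d\|^2$, and

$$9K^2\|d\|^2\le576K^4\theta^{12}\delta^2\le\tfrac12\sigma\theta^{14}.$$

Inserting these estimates in (3.4), we get

$$\sigma\langle g,\bar w-w\rangle\ge\sigma\|g\|^2+\tfrac18\|x^+-x^*\|^2-\tfrac12\sigma\theta^{14}.$$

If $\|g\|\ge\theta^7$, then $\langle g,\bar w-w\rangle\ge\frac12\|g\|^2$, and (3.2) holds. If $\|g\|<\theta^7$, then $\|\bar w-w\|\le3$ gives

$$\|x^+-x^*\|^2\le25\sigma\theta^7=25\theta^3\delta^2\le\theta^2\delta^2 .\qquad\square$$

Define

$$\theta_j:=\begin{cases}\theta_0\,2^{-j/q}&\text{in cases (i) and (ii)},\\ \theta_0\,(j+1)^{-1/32}&\text{in case (iii)},\end{cases}\qquad\delta_0:=\theta_0^8,\qquad\delta_{j+1}:=\theta_j\delta_j .$$

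Since $\theta_j\le2^{-8}$ and $\theta_{j+1}\ge\theta_j/2$, induction gives $\delta_j\le\theta_j^8$ for all $j$.

**Algorithm $\mathbf S(x_0)$.** Start with $j:=0$, $\bar x:=x_0$, $w:=0$ and $W:=\overline{\mathbf B(0,2)}\subseteq Z$. Run Procedure $\mathbf R(\bar x,w,\theta_j,\delta_j)$ repeatedly, with the following updates.

- If it returns a point, replace $\bar x$ by that point and $j$ by $j+1$.
- If it returns a direction $g$ in case (i) or (ii), replace $W$ by $\{z\in W:\langle g,z-w\rangle\ge0\}$, and then replace $w$ by the centroid of $W$.
- If it returns a direction $g$ in case (iii), replace $w$ by $w+\theta_j^8g/\|g\|$.

The point $x_k$ is the value of $\bar x$ after $k$ conic steps.

**Proof of Theorem 1.1.** In cases (i) and (ii), $w\in W$, so $\|w\|\le2$. In case (iii), (3.1) shows that each update of $w$ decreases $\|w-w^*\|^2$ by at least $\theta_j^{16}$. Thus $\|w-w^*\|\le1$, and again $\|w\|\le2$. By induction, Proposition 3.1 applies to every call, and $\|\bar x-x^*\|\le\delta_j$ throughout.

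Let $N_j$ be the number of directions returned before the counter reaches $j$. The counter reaches $j$ within $7(j+N_j)$ conic steps.

In cases (i) and (ii), (3.1) shows that none of these $N_j$ cuts removes a point of $\mathbf B(w^*,\theta_j^8)$. By Grünbaum's theorem, $(1-\exp(-1))^{N_j}2^q\ge\theta_j^{8q}$. Therefore

$$N_j\le3q\ln(2/\delta_0)+17j,\qquad\text{while}\qquad\delta_j\le\delta_0\,2^{-j^2/(2q)}. \tag{3.7}$$

If $k\ge c'q\log(2K)$ with $c'$ large enough, the counter is at least $k/300$ after $k$ steps. This proves (i) and (ii).

In case (iii), we have

$$N_j\le\theta_j^{-16}=\delta_0^{-2}\sqrt{j+1}\le j+1+\delta_0^{-4},\qquad\delta_j\le(j!)^{-1/32}\le j^{-j/64}.$$

If $k\ge(2K)^{c'}$ with $c'$ large enough, the counter is at least $k/30$ after $k$ steps. This proves (iii). □

**Proof of Corollary 1.1.** The optimality condition for $\varphi=h\circ F$ gives (1.3). To approach $x^*$, we use the standard linearized step for minimax problems [15, Section 2.3]. Let $d$ attain

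$$v:=\min_d\big\{h(F(x)+F'(x)d)+\tfrac\kappa2\|d\|^2\big\}.$$

This is a conic step. The minimized function is $\kappa$-strongly convex and $I\preceq\nabla^2f_\lambda\preceq\kappa I$, so

$$\varphi^*\le\varphi(x+d)\le v\le\varphi^*+\tfrac{\kappa-1}2\|x-x^*\|^2-\tfrac\kappa2\|x+d-x^*\|^2. \tag{3.8}$$

Each such step multiplies $\|x-x^*\|^2$ by at most $1-1/\kappa$. After $O(\kappa\log(n\kappa R))$ of them, Algorithm $\mathbf S$ can be started. Run it until $\delta_j\le\delta_0\varepsilon$. By (3.7), this takes $O\big(n\sqrt{\log(1/\varepsilon)}+n^2\log(2K)\big)$ steps.

Finally, compute $v$ and $d$ at the resulting point $x$. By (3.8), $\varphi^*\le v<\varphi^*+\varepsilon$. If $|\varphi^*|\ge\varepsilon$, then $v$ and $\varphi^*$ have the same sign. Thus $x+d$ solves (1.1) when $v<0$, and there is no solution when $v>0$. □

## 4. Optimality of the rates: Proofs of Theorems 1.2 and 1.3

In this section, the constants $c_1,c_2,\dots$ and those implied by $O(\cdot)$ are positive and absolute. Let $F$ be the map (1.6), let $p:=n(n-1)/2$, and write the points of $Y=\mathbb R\times\mathbb R^n\times\mathbb R^p\times\mathbb R$ as $y=(y_0,u,v,\tau)$.

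For $s\in\mathbb R^p$, put

$$Q_s(z):=\|z\|^2+\sum_{i<j}s_{ij}z_iz_j,\qquad\text{so that}\qquad\big|Q_s(z)-\|z\|^2\big|\le\frac{\|s\|}{\sqrt2}\|z\|^2 .$$

Define $\ell_{a,s}\in Y$ by $\langle\ell_{a,s},F(z)\rangle=-Q_s(z-a)$ for all $z$. In particular, $\ell_{0,s}=(0,0,s,1)$. If $\|s\|\le1$, $F(a)\in C$ and $\ell_{a,s}\in C^*$, then $a$ is the only solution of (1.1). We shall answer the steps of a method so that many pairs $(a,s)$ remain possible.

For $a\in\mathbb R^n$ and $r>0$, let $L_{a,r}$ be the linear automorphism of $Y$ with $L_{a,r}F(z)=F(a+rz)$. Then $L_{a,r}^*\ell_{a,s}=r^2\ell_{0,s}$. Explicitly, $L_{0,r}y=(y_0,ru,r^2v,r^2\tau)$ and

$$L_{a,1}y=\big(y_0,\ u+y_0a,\ v-(a_iu_j+a_ju_i+y_0a_ia_j)_{i<j},\ \tau-2\langle a,u\rangle-y_0\|a\|^2\big).$$

For $\|a\|\le1000$, both $L_{a,1}$ and its inverse $L_{-a,1}$ have norm $O(1)$.

Below, $J$ and $J'$ denote nonempty compact boxes in the closed unit ball of $\mathbb R^p$. Define the closed convex cones

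$$\mathcal U(J,\eta):=\{y:\langle\ell_{0,s},y\rangle\ge\eta\|y\|\text{ for all }s\in J\},\qquad\mathcal V(\eta):=\{\lambda:\langle\lambda,F(0)\rangle\ge\eta\|\lambda\|\}.$$

They consist of the points and functionals that are compatible, with margin $\eta$, with all pairs $(0,s)$, $s\in J$. The first lemma says that magnification restores a small margin.

**Lemma 4.1.** *Let $0<\eta,\omega\le1$ and $J'+\overline{\mathbf B(0,\omega)}\subseteq J$. If $0<r\le c_1\eta\omega$ and $\|a\|\le1000$, then*

$$L_{ra,r}^{-1}\,\mathcal U(J,\eta)\subseteq\mathcal U(J',\omega/4),\qquad L_{ra,r}^*\,\mathcal V(\eta)\subseteq\mathcal V(\omega/4).$$

**Proof.** Note that $L_{ra,r}=L_{0,r}L_{a,1}$. Let $y\in\mathcal U(J,\eta)$ and $\hat y:=(0,0,v,\tau)$. Then $\eta\|y\|\le2\|\hat y\|$, and $L_{a,1}$ fixes $\hat y$. Hence

$$r^2L_{ra,r}^{-1}y=\hat y+O(r\|y\|)=\hat y+O(c_1\omega\|\hat y\|).$$

Let $s\in J'$. Since $\tau+\langle s',v\rangle\ge0$ whenever $\|s'-s\|\le\omega$, we have $\langle\ell_{0,s},\hat y\rangle\ge\omega\|v\|$. Also $|\tau|\le\langle\ell_{0,s},\hat y\rangle+\|v\|$. Thus $\langle\ell_{0,s},\hat y\rangle\ge\omega\|\hat y\|/3$, and the first inclusion holds if $c_1$ is small.

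For $\lambda\in\mathcal V(\eta)$ with first coordinate $\lambda_0$, we have $L_{ra,r}^*\lambda=\lambda_0F(0)+O(r\|\lambda\|)=\lambda_0\big(F(0)+O(c_1)\big)$. This gives the second inclusion. □

We take $c_1\le10^{-4}$. Next we construct a cone whose complementary pairs have a margin unless they nearly reveal a solution and a multiplier.

**Lemma 4.2.** *Let $0<\omega\le1$, and let $U\subseteq\mathcal U(J,\omega)$ and $V\subseteq\mathcal V(\omega)$ be closed convex cones with $U\subseteq V^*$. There is a closed convex cone $\hat C$ with $U\subseteq\hat C\subseteq V^*$ and the following property. If $0<\rho\le c_2\omega$, $y\in\hat C$, $\lambda\in\hat C^*$ and $\langle\lambda,y\rangle=0$, then either $(y,\lambda)\in\mathcal U(J,\rho^4)\times\mathcal V(\rho^4)$, or*

$$y=\beta\big(F(0)+O(\rho)\big),\qquad\lambda=\beta'\big(\ell_{0,s}+O(\rho)\big) \tag{4.1}$$

*for some $s\in J$ and some $\beta,\beta'\ge0$, not both zero.*

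**Proof.** Let $G$ be the set of $y$ such that

$$y_0\ge0,\qquad\langle\ell_{0,s},y\rangle\ge0,\qquad2y_0\langle\ell_{0,s},y\rangle\ge\|u\|^2+\|v\|^2\qquad\text{for all }s\in J .$$

It is an intersection of second-order cones, and hence a closed convex cone. We first show that each $\lambda=(\lambda_0,\mu,\nu,\vartheta)\in G^*$ satisfies

$$\lambda_0\ge0,\qquad\vartheta\ge0,\qquad\|\mu\|^2+\|\nu-\vartheta s\|^2\le2\vartheta\lambda_0\quad\text{for some }s\in J. \tag{4.2}$$

The signs follow from $F(0),e\in G$. If $\vartheta=0$, then $\mu=0$ and $\nu=0$, because $(1,u,v,\tau)\in G$ for arbitrary $u,v$ and large $\tau$. If $\vartheta>0$, let $s$ be the projection of $\nu/\vartheta$ onto $J$, and put $u:=-\mu/\vartheta$ and $v:=s-\nu/\vartheta$. Then $s$ minimizes $\langle\cdot,v\rangle$ on $J$, so

$$y:=\big(1,\ u,\ v,\ \tfrac12(\|u\|^2+\|v\|^2)-\langle s,v\rangle\big)\in G .$$

The inequality $\langle\lambda,y\rangle\ge0$ reads $\lambda_0\ge\frac\vartheta2(\|u\|^2+\|v\|^2)$, which is (4.2).

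If $y=y'+y''\in U+G$ and $s\in J$, then $\|y'\|\le\langle\ell_{0,s},y\rangle/\omega$. If $\lambda=\lambda'+\lambda''\in V+G^*$, then $\|\lambda'\|\le\lambda_0/\omega$. In particular, both sums of cones are closed. Together with the definition of $G$ and (4.2), these bounds give the following for $0<\epsilon\le\omega$.

(A) A unit vector $y\in U+G$ with $\langle\ell_{0,s},y\rangle\le\epsilon^2$ for some $s\in J$ lies within $O(\epsilon)$ of $\mathbb R_+F(0)$.

(B) A unit vector $\lambda\in V+G^*$ with $\lambda_0\le\epsilon^2$ lies within $O(\epsilon)$ of $\mathbb R_+\ell_{0,s}$ for some $s\in J$.

Set $\hat C:=(U+G)\cap V^*$. Then $U\subseteq\hat C$ and $\hat C^*\subseteq V+G^*$. Let $(y,\lambda)$ be as in the statement.

Suppose that $y\notin\mathcal U(J,\rho^4)$. Then $y\ne0$, and (A) applies to $y/\|y\|$ with $\epsilon=\rho^2$. Since $\langle\lambda,y\rangle=0$, we get $\lambda_0=O(\rho^2\|\lambda\|)$. So either $\lambda=0$, or (B) applies with $\epsilon=O(\rho)$. In both cases (4.1) holds. If $\lambda\notin\mathcal V(\rho^4)$, apply (B) first and then (A). □

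The next lemma is the central one. It shows that a single problem (2.5) cannot reveal all of sixteen suitably chosen pairs. We write $e_i$ for the coordinate vectors of $\mathbb R^n$.

**Lemma 4.3.** *Fix $i<j$, $0<\omega\le1$ and $\|z^0\|\le600$. For $a=1,\dots,8$, let $z^a:=z^0+ae_i+a^2e_j$, and let $s^{a,+},s^{a,-}$ be vectors of norm at most $1$ with $s_{ij}^{a,+}-s_{ij}^{a,-}\ge\omega$. Let $M$ be symmetric positive definite. Suppose that for each index $\alpha=(a,\pm)$ there are $\beta_\alpha,\beta'_\alpha>0$ and vectors $y^\alpha=b+M\lambda^\alpha$ with $\langle\lambda^\alpha,y^\alpha\rangle=0$ and*

$$\|y^\alpha/\beta_\alpha-F(z^a)\|\le\rho,\qquad\|\lambda^\alpha/\beta'_\alpha-\ell_{z^a,s^\alpha}\|\le\rho .$$

*Then $\rho\ge c_3\omega^3$.*

**Proof.** We may assume that $\rho\omega^{-2}$ is smaller than a suitable absolute constant. Write $t_\alpha:=\beta'_\alpha/\beta_\alpha$, $s_\alpha:=s^\alpha_{ij}$ and $Q_\alpha:=Q_{s^\alpha}$. For indices $\alpha$ and $\alpha'$ belonging to $a$ and $a'$, put

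$$D_{\alpha\alpha'}:=\frac{\langle M(\lambda^\alpha-\lambda^{\alpha'}),\lambda^\alpha-\lambda^{\alpha'}\rangle}{\beta_\alpha\beta_{\alpha'}}=-\frac{\langle\lambda^\alpha,y^{\alpha'}\rangle+\langle\lambda^{\alpha'},y^\alpha\rangle}{\beta_\alpha\beta_{\alpha'}} .$$

By the second expression,

$$D_{\alpha\alpha'}=t_\alpha Q_\alpha(z^a-z^{a'})+t_{\alpha'}Q_{\alpha'}(z^a-z^{a'})+O\big(\rho(t_\alpha+t_{\alpha'})\big). \tag{4.3}$$

By the first expression and Ptolemy's inequality for the norm defined by $M$, any four indices, labeled $1,2,3,4$, satisfy

$$\big|\sqrt{D_{13}D_{24}}-\sqrt{D_{14}D_{23}}\big|\le\sqrt{D_{12}D_{34}}. \tag{4.4}$$

For $a\ne a'$, we have

$$Q_\alpha(z^a-z^{a'})=\|z^a-z^{a'}\|^2(1+s_\alpha\psi_{a+a'}),\qquad\psi_l:=\frac l{1+l^2}, \tag{4.5}$$

and the numbers $\psi_3,\dots,\psi_{15}$ are distinct.

Let $1,2$ be the two indices belonging to $a$, with $t_1\ge t_2$. Say that $a$ *spoils* the pair $\{a,a'\}$ if

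$$|t_1Q_1(z^a-z^{a'})-t_2Q_2(z^a-z^{a'})|<c_4\omega t_1 .$$

If $a$ spoiled two pairs, (4.5) would show that $t_1-t_2$ and $t_1s_1-t_2s_2$ are both $O(c_4\omega t_1)$. Then $t_1(s_1-s_2)=O(c_4\omega t_1)$, which is impossible for small $c_4$. So at most eight pairs are spoiled. They lie in at most 48 of the 56 triples, and hence some triple $\{a,a',a''\}$ contains no spoiled pair. Name its elements so that the largest of its six numbers $t_\alpha$ is the number $t_1$ belonging to $a$.

First let $3,4$ be the indices belonging to $a'$, with $t_3\ge t_4$, and put $A_\alpha:=t_\alpha Q_\alpha(z^a-z^{a'})$. By (4.3),

$$D_{13}D_{24}-D_{14}D_{23}=-(A_1-A_2)(A_3-A_4)+O\big(\rho t_1(t_2+t_3)\big).$$

Each product on the left is $O(t_1(t_2+t_3))$, and $D_{12}D_{34}=O(\rho^2t_1t_3)$. By (4.4), the left side is therefore $O(\rho t_1(t_2+t_3))$. Since $\{a,a'\}$ is not spoiled, we obtain $\omega^2t_1t_3=O(\rho t_1(t_2+t_3))$, and so

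$$t_3=O(\rho\omega^{-2}t_2). \tag{4.6}$$

The same bound holds for both indices belonging to $a''$.

Now let $3$ be an index belonging to $a'$ and $4$ an index belonging to $a''$. Put $z':=z^a-z^{a'}$ and $z'':=z^a-z^{a''}$. By (4.3) and (4.6), for $\alpha=1,2$,

$$D_{\alpha3}=t_\alpha\big(Q_\alpha(z')+O(\rho\omega^{-2})\big),\qquad D_{\alpha4}=t_\alpha\big(Q_\alpha(z'')+O(\rho\omega^{-2})\big).$$

Moreover, $D_{12}D_{34}=O(\rho^2\omega^{-2}t_1t_2)$. Thus (4.4) gives

$$|Q_1(z')Q_2(z'')-Q_1(z'')Q_2(z')|=O(\rho\omega^{-2}).$$

By (4.5), the left side equals $\|z'\|^2\|z''\|^2\,|s_1-s_2|\,|\psi_{a+a'}-\psi_{a+a''}|$. Hence $\omega=O(\rho\omega^{-2})$, as required. □

**Proof of Theorem 1.2.** For a sufficiently small $c_5$, define

$$\omega_k:=\frac{6^{-k/p}}{36np},\qquad\rho_k:=c_5\omega_k^3,\qquad\eta_0:=\frac\delta5,\qquad\eta_{k+1}:=\rho_k^4,$$

and put $R_0:=1$ and $R_{k+1}:=c_1\eta_k\omega_kR_k$. Since $\log(1/\omega_k)=O(\log n+k/p)$,

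$$\log(\delta/R_{k+1})=O\big(k^2/n^2+(k+1)\log n\big). \tag{4.7}$$

Fix a method. We construct points $a_k$, decreasing boxes $J_k$, and increasing closed convex cones $U_k$ and $V_k$ with $U_k\subseteq V_k^*$, having the following two properties.

(P1) $L_{a_k,R_k}^{-1}U_k\subseteq\mathcal U(J_k,\eta_k)$ and $L_{a_k,R_k}^*V_k\subseteq\mathcal V(\eta_k)$.

(P2) The first $k$ steps of the method have the same outcomes for all closed convex cones $C$ with $U_k\subseteq C\subseteq V_k^*$.

For $k=0$, take

$$a_0:=0,\qquad J_0:=\big[-\tfrac1{4n},\tfrac1{4n}\big]^p,\qquad U_0:=\{y:\|(y_0,u,v)\|\le2\tau\},\qquad V_0:=\{0\}.$$

For $s\in J_0$ and $y\in U_0$, we have $\|s\|\le\frac14$ and $\langle\ell_{0,s},y\rangle\ge\tau/2\ge\|y\|/5$. So (P1) holds.

Suppose that stage $k$ has been reached. By (P2), the point $x_k$ and the data of the next step are determined.

*The boxes.* Shrink $J_k$ about its center by the factor $1-\frac1{2p}$. Select a coordinate $(i,j)$, running cyclically through all $p$ coordinates as $k$ increases. Let $J^-$ and $J^+$ be the lower and upper thirds of the shrunken box in this coordinate. One of them will be $J_{k+1}$. It follows inductively that every side of $J_k$ has length at least

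$$\frac1{2n}\Big(1-\frac1{2p}\Big)^k3^{-\lceil k/p\rceil}\ge\frac{6^{-k/p}}{6n}.$$

Hence $J^\pm+\overline{\mathbf B(0,\omega_k)}\subseteq J_k$, and $J^+$ and $J^-$ are at least $\omega_k$ apart in the coordinate $(i,j)$.

*The candidates.* Change coordinates by $x=a_k+R_{k+1}z$. With $L:=L_{a_k,R_{k+1}}$, this replaces $y$ by $L^{-1}y$ and $\lambda$ by $L^*\lambda$, and it preserves the form of (2.5). We keep the names $U_k$ and $V_k$ for the transformed cones. Consider the four clusters

$$\{(200l+a)e_i+a^2e_j:\ a=1,\dots,8\},\qquad l=0,1,2,3 .$$

Keep three of them whose points are all at distance at least $2$ from the image of $x_k$.

Let $\alpha=(z,\pm)$, where $z$ is one of these 24 points. By (P1) and Lemma 4.1,

$$L_{z,1}^{-1}U_k\subseteq\mathcal U(J^\pm,\omega_k/4),\qquad L_{z,1}^*V_k\subseteq\mathcal V(\omega_k/4).$$

Apply Lemma 4.2 to this pair, and let $C_\alpha$ be the image under $L_{z,1}$ of the cone it provides. Put

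$$U_\alpha:=C_\alpha\cap L_{z,1}\,\mathcal U(J^\pm,\eta_{k+1}),\qquad V_\alpha:=C_\alpha^*\cap(L_{z,1}^*)^{-1}\mathcal V(\eta_{k+1}).$$

Then $U_k\subseteq U_\alpha$, $V_k\subseteq V_\alpha$ and $U_\alpha\subseteq V_\alpha^*$.

*The choice.* We claim that for each $(b,M)$ there is $\alpha$ such that the solution $(y^\alpha,\lambda^\alpha)$ of (2.5) for $C_\alpha$ lies in $U_\alpha\times V_\alpha$. Otherwise Lemma 4.2 gives, for every $\alpha=(z,\pm)$,

$$y^\alpha=\beta_\alpha\big(F(z)+O(\rho_k)\big),\qquad\lambda^\alpha=\beta'_\alpha\big(\ell_{z,s^\alpha}+O(\rho_k)\big),\qquad s^\alpha\in J^\pm .$$

If $\beta'_\alpha=0$, then $b=y^\alpha\ne0$ is nearly parallel to $F(z)$. This can happen for only one of the points $z$. If $\beta_\alpha=0$, then $-M^{-1}b=\lambda^\alpha\ne0$ is nearly parallel to $\ell_{z,s^\alpha}$. This too can happen for only one $z$, since $\langle\ell_{z,s},F(\cdot)\rangle$ vanishes at $z$ and is at most $-\frac14$ at the other points.

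So in one of the three clusters all $\beta_\alpha$ and $\beta'_\alpha$ are positive. For small $c_5$ this contradicts Lemma 4.3, and the claim follows.

A solution lying in $U_\alpha\times V_\alpha$ solves (2.5) for every cone between $U_\alpha$ and $V_\alpha^*$. By Lemma 2.3, there is therefore an index $\alpha=(z,\pm)$ such that the next step has the same outcome for all these cones. Return to the original coordinates and put

$$U_{k+1}:=LU_\alpha,\qquad V_{k+1}:=(L^*)^{-1}V_\alpha,\qquad J_{k+1}:=J^\pm,\qquad a_{k+1}:=a_k+R_{k+1}z .$$

Then (P1) and (P2) hold at stage $k+1$, and

$$\|a_{k+1}-a_k\|\le1000R_{k+1},\qquad\|x_k-a_{k+1}\|\ge2R_{k+1}.$$

*The limit.* Since $R_{k+1}\le10^{-4}R_k$, the points $a_k$ converge to a point $x^*$ with $\|x^*\|\le2000R_1\le\delta$ and $\|x^*-a_{k+1}\|\le R_{k+1}$. Hence $\|x_k-x^*\|\ge R_{k+1}$, which is (1.7) by (4.7).

Choose $s^*\in\bigcap_kJ_k$. Let $C$ be the closure of $\bigcup_kU_k+\mathbb R_+F(x^*)$, and let $\lambda^*:=\ell_{x^*,s^*}$. By (P1) and monotonicity, $F(a_l)\in V_k^*$ and $\ell_{a_l,s^*}\in U_k^*$ for all $l\ge k$. Letting $l\to\infty$, we find that $U_k\subseteq C\subseteq V_k^*$ for all $k$, and that $\lambda^*\in C^*$. By (P2), the method applied to $C$ does produce the sequence $\{x_k\}$.

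We have $\langle\lambda^*,e\rangle=1$ and $f_{\lambda^*}=Q_{s^*}(\cdot-x^*)$. So $x^*$ is the only solution, and (1.3) holds. Finally, $U_0\subseteq C$ implies that $e\in\operatorname{int}C$ and $\|\lambda-e\|\le\frac12$ for all $\lambda\in\Lambda$. Thus $I\preceq\nabla^2f_\lambda\preceq3I$. As $F''$ is constant with $\|F''\|\le\sqrt6$, conditions (1.4) and (1.5) hold with $\kappa=3$. □

In this proof the loss at each stage grows, because the boxes $J_k$ shrink. At a degeneracy of fourth order no parameter $s$ is needed, and the loss is constant.

**Proof of Theorem 1.3.** Write $y=(y_0,u,\tau)\in\mathbb R\times\mathbb R^3\times\mathbb R$. Define $\ell_a$ by $\langle\ell_a,F(z)\rangle=-(z-a)^4$, and define $L_{a,r}$ as before. Then $\ell_0=e$ and $L_{0,r}=\operatorname{diag}(1,r,r^2,r^3,r^4)$, and $L_{a,1}$ fixes $e$. Lemmas 4.1 and 4.2 hold with the same proofs, once $v$, $s$ and the boxes are deleted and the normalizing factor $r^2$ is replaced by $r^4$.

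In place of Lemma 4.3, take the five points $z^0+\{-3,-1,0,1,3\}$, with one index for each. We show that $\rho$ is bounded below by an absolute constant. Formula (4.3) becomes

$$D_{\alpha\alpha'}=(t_\alpha+t_{\alpha'})(z^\alpha-z^{\alpha'})^4\big(1+O(\rho)\big).$$

Consider the two points with the largest $t_\alpha$. Of the other three, either two lie between them or two lie outside them. We thus obtain four points $z^1<z^2<z^3<z^4$ for which the pairing $\{1,3\},\{2,4\}$ separates the two largest weights.

For numbers $t\ge t'\ge t''\ge t'''>0$, we have

$$(t+t')(t''+t''')\le(t+t'')(t'+t''')\le(t+t''')(t'+t'')\le2(t+t'')(t'+t''').$$

Consequently, $(t_1+t_2)(t_3+t_4)$ and $(t_1+t_4)(t_2+t_3)$ are both at most $2(t_1+t_3)(t_2+t_4)$.

Put $A:=(z^2-z^1)(z^4-z^3)$ and $A':=(z^4-z^1)(z^3-z^2)$, so that $A+A'=(z^3-z^1)(z^4-z^2)$. Then (4.4) gives

$$(A+A')^2\le\sqrt2\,\big(1+O(\rho)\big)(A^2+A'^2).$$

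For every four of our five points, $A/A'\in\{\frac13,\frac12,1\}$. Hence $(A+A')^2\ge\frac85(A^2+A'^2)$. Since $\frac85>\sqrt2$, this bounds $\rho$ from below.

Now repeat the proof of Theorem 1.2 with $\omega_k:=1$ and the clusters $200l+\{-3,-1,0,1,3\}$, $l=0,1,2,3$. In this case $\log(\delta/R_{k+1})=O(k+1)$. The limit cone contains $F(x^*)$ and has $\ell_{x^*}\in\Lambda$, and $|x_k-x^*|\ge R_{k+1}$ for all $k$. □

## References

[1] J.V. Burke, M.C. Ferris, A Gauss–Newton method for convex composite optimization, Math. Program. 71 (1995) 179–194.

[2] Y. Cui, D. Sun, K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, Math. Program. 178 (2019) 381–415.

[3] N. Doikov, Yu. Nesterov, High-order optimization methods for fully composite problems, SIAM J. Optim. 32 (2022) 2402–2427.

[4] D. Fernández, M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, Math. Program. 125 (2010) 47–73.

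[5] O.P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462.

[6] M. Giusti, J.-C. Yakoubsohn, Numerical approximation of multiple isolated roots of analytic systems, arXiv:1707.06301.

[7] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

[8] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, in: Proceedings of the 36th Conference on Learning Theory, 2023.

[9] C.-p. Lee, S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.

[10] A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359 (2006) 111–122.

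[11] C. Li, K.F. Ng, Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization, SIAM J. Optim. 18 (2007) 613–642.

[12] C. Li, K.F. Ng, Extended Newton methods for conic inequalities: approximate solutions and the extended Smale α-theory, J. Math. Anal. Appl. 440 (2016) 636–660.

[13] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[16] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

[17] A. Rodomanov, Yu. Nesterov, Greedy quasi-Newton methods with explicit superlinear convergence, SIAM J. Optim. 31 (2021) 785–811.

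[18] S. Smale, Newton's method estimates from data at one point, in: R. Ewing, K. Gross, C. Martin (Eds.), The Merging of Disciplines, Springer-Verlag, New York, 1986, pp. 185–196.

[19] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[20] S.J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, Comput. Optim. Appl. 11 (1998) 253–275.
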